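\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=1.15in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\runin}[1]{\par\smallskip\noindent\textbf{#1.}\ }
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}

\title[A fast order book and the Hurst parameter]{A Fast Order Book Can Change the Hurst
Parameter of Log-Volatility to $1-1/(2\alpha)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Microstructural theories of rough volatility obtain the Hurst parameter $\alpha-1/2$ from order
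flow that responds linearly to its past through a memory with tail exponent $\alpha$. Ramachandran
recently derived such order flow from market makers with many horizons, after freezing the state of
their order book. We let the book move and find another exponent, $H=1-1/(2\alpha)$. We work with the
continuum equations of that model at the threshold of instability, for desks with common targets
that are driven by a common bounded signal with short memory. The market is observed over a time
$n$, and four parameters, among them the relaxation time and the imbalance of the book, are smaller
than every power of $\exp(-n^H-\ln^2n)$. The book then combines the desks through a harmonic mean,
which gives the logarithms of their rates a conservation law. For $\alpha\in(1/2,1)$ the logarithms
of the activity and of the squared volatility, divided by $n^H$, converge to an explicit non-Gaussian
process with Hurst parameter $H$. Up to a negative factor, this process is an energy of the concave
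majorant of Brownian motion. For $\alpha<1/2$ the cumulated activity has Gaussian fractional
fluctuations. For $\alpha=1/2$ it converges to a singular measure that solves a nonlinear Abel
equation.
\end{abstract}
\maketitle

\section{Introduction}

The increments of the logarithm of volatility scale with a Hurst parameter well below $1/2$
\cite{GJR18}. The standard explanation starts from order flow that excites itself through a kernel
with tail $t^{-1-\alpha}$ and norm close to one. Its response to a single shock decays as
$t^{\alpha-1}$, and a sum of such responses has the Hurst parameter $\alpha-1/2$ \cite{JR16,EFR18}.
Ramachandran \cite{Ram26} asked whether market makers can generate this order flow through the order
book. In that model, desks with different horizons move their orders by gradient steps, and each
desk acts more often after a period of large updates. The size of an update depends on the state of
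the book. To reach a linear model, \cite{Ram26} replaces this size by its average, on the grounds
that the book relaxes faster than the desks forget. The limit theorem there is proved for this
frozen book and for $\alpha>1/2$, whereas the tails fitted there to data lie between $0.39$ and
$0.50$.

We ask what the book does when it is not frozen. A fast book turns out to have a simple effect. A
desk that acts often keeps its orders close to their targets, so each of its updates is small. As a
result the activity is the \emph{harmonic} mean of the rates of the desks, where the frozen book
gives their arithmetic mean (Proposition~\ref{prop:harmonic}). The two means agree to first order,
so both markets have the same linear response. Over long times they behave very differently. Under
the harmonic mean a weighted sum of the logarithms of the rates moves exactly as the integrated
information. This conservation law lets us solve the model path by path, up to logarithmic errors,
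in terms of queues that all receive the same input (Theorem~\ref{thm:pathwise}).

From the conservation law we obtain a limit theorem for every $\alpha\in(0,1)$. For $\alpha>1/2$ the
logarithm of the activity has a scaling limit, which it shares with the logarithm of the squared
volatility (Theorem~\ref{thm:main}). The Hurst parameter of this limit is
\[
 H=1-\frac1{2\alpha},
\]
which lies strictly between $\alpha-1/2$ and $1/2$. The limit is not Gaussian, its marginal law is
explicit, and all its empirical moments scale with the single exponent $H$
(Proposition~\ref{prop:limit}). For $\alpha<1/2$ the linear theory is correct on large scales,
with no smallness condition on the information (Theorem~\ref{thm:below}). For $\alpha=1/2$ the
nonlinearity is present on every scale, and the activity converges to a measure of dimension less
than one (Theorem~\ref{thm:critical}).

These results concern the differential equations that describe the desks in the limit of small
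gradient steps. The independent sampling noise of the desks vanishes in that limit, and the
randomness comes from a signal that all desks share. We assume common targets, a market at the
threshold of instability, and a very fast and nearly balanced book (Assumption~\ref{ass:regime}).
Our results therefore do not contradict \cite[Theorem~5.3]{Ram26}, which assumes a frozen book and is
driven by the sampling noise. They show that the speed of the book does not justify freezing it,
and that the linear response of a market need not determine its Hurst parameter.

\subsection{Related literature}

\runin{Limits of self-exciting order flow}
The exponent $\alpha-1/2$ goes back to \cite{JR16}. Later work proves convergence of the intensity
itself \cite{HXZ23} and adds quadratic feedback \cite{DJR21} or jumps \cite{WWZ26}. For
$\alpha\le1/2$ linear Hawkes processes lead to the hyper-rough Heston model \cite{JuR20}. Rough
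log-normal limits arise when Poisson orders act directly on the logarithm of volatility
\cite{Hag26}. In these works the roughness is that of a linear fractional kernel. We know of no
earlier model of order flow in which nonlinear feedback produces the exponent $1-1/(2\alpha)$.

\runin{Multiplicative noise}
With a frozen book and a common signal, the activity is an analogue of the partition function of a
disordered pinning model. The tail $\alpha=1/2$ is a borderline there as well \cite{CSZ17}, and
\cite{WY24} connects its critical limit to rough volatility. The replacement of a linear exponent by
a nonlinear one on large scales is familiar from growing interfaces \cite{KPZ86}. We use no results
from these theories.

\runin{Concave majorants}
The concave majorant of Brownian motion was described in \cite{Gro83}, and we use the description of
its faces in \cite{PU12}. Its energy appears in problems of one-sided approximation \cite{LN23}.
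Here the energy enters as a process in the time from which we look back. This process is a mixture
of reflected Brownian motions, much as fractional Brownian motion is a mixture of
Ornstein--Uhlenbeck processes \cite{CC98}.

\subsection{Outline}
Section~\ref{sec:setting} states the model and the assumptions. Section~\ref{sec:book} derives the
harmonic mean from the book. Section~\ref{sec:queues} proves the conservation law and the pathwise
formula, and Section~\ref{sec:rough} proves the three limit theorems. Throughout, $c$ and $C$ are
positive constants that do not depend on $n$ and may change from line to line.

\section{Setting: market makers on a moving order book}\label{sec:setting}

We first recall the equations of the desks (Section~\ref{sec:equations}), then remove their units
(Section~\ref{sec:units}) and finally fix the regime (Section~\ref{sec:regime}).

\subsection{The continuum equations}\label{sec:equations}
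For small gradient steps the protocol of \cite{Ram26} follows an ordinary differential equation
\cite[Theorem~3.5]{Ram26}. We take this equation as our model and multiply every probability of
acting by a common signal $\varrho$. A latent signal is allowed in this place in
\cite[Remark~3.11]{Ram26}, where it is drawn afresh at each step. Ours persists for a time comparable
to the shortest horizon.

The desks form $K$ clusters. Cluster $k$ has the horizon $T_k$ and holds the volume $w_k>0$ on each
side of the book, with $\sum_kw_k=1$. An order at distance $x$ from the mid price counts with the
weight $e^{-x/\ell}$ toward the volume $Z^+$ of the asks or $Z^-$ of the bids. We let all desks on a
side use the same positive targets. When all orders sit at their targets we can thus write
$Z^\pm=ze^{\mp\eta}$, and we call $\eta>0$ the imbalance. The orders of cluster $k$ share one gap
$e_k$, the signed target minus the signed position. With the velocity $v$ of the mid price, the
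trends $\pi_k$, the estimates of activity $u_k$ and the size of the updates $\iota$, the equations
are
\begin{gather*}
 Z^\pm=z\sum_kw_k\,e^{\mp(\eta-e_k/\ell)},\qquad v=\bar c\,(Z^--Z^+),\qquad
 p_k=p_0+\bar\beta u_k,\qquad b_k=e_k+\Pi\pi_k,\\
 \frac{de_k}{dt}=v-\varrho\,p_kb_k,\qquad T_k\frac{d\pi_k}{dt}=v-\pi_k,\qquad
 T_k\frac{du_k}{dt}=\iota-u_k,\\
 \iota=\frac{2\bar cz}{\ell}\,\varrho\sum_kw_k\,p_k\,|b_k|\cosh(\eta-e_k/\ell).
\end{gather*}
Here $\varrho p_k$ is the probability of acting, $b_k$ is the gradient step of an acting desk, and
$\Pi\ge0$ is the strength of its lean with the trend. The motion of the mid price opens the gaps, and
the desks close them.

\subsection{Removing the units}\label{sec:units}
Let $q$ be the common initial value of the $p_k$. We measure time in units of $T_1$, so that the
horizons become $1=\tau_1<\dots<\tau_K$, and we set
\[
 U_k=\frac{p_k}q,\qquad E_k=\frac{e_k}{\ell\eta},\qquad V=\frac v{q\ell\eta},\qquad
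 P_k=\frac{\pi_k}{q\ell\eta},\qquad B_k=E_k+\Pi qP_k .
\]
With $\varepsilon=1/(qT_1)$, $A=2\bar cz/\ell$, $\mu=p_0/q$ and $\beta=2\bar\beta\bar cz\eta$, we obtain
\begin{equation}\label{eq:model}
\begin{gathered}
 \varepsilon E_k'=V-\varrho\,U_kB_k,\qquad \tau_kP_k'=V-P_k,\qquad \tau_kU_k'=\lambda-U_k,\\
 V=\frac A{q\eta}\sum_kw_k\sinh\bigl(\eta(1-E_k)\bigr),\qquad
 \lambda=\mu+\beta\varrho\sum_kw_kU_k|B_k|\cosh\bigl(\eta(1-E_k)\bigr).
\end{gathered}
\end{equation}
We call $\lambda$ the activity and $U_k$ the rate of cluster $k$. The number $\varepsilon$ is the
relaxation time of the book. The number $\beta$ is the norm of the kernel of self-excitation when
$E_k=B_k=1$, so $\beta=1$ is the threshold of instability.

We start from $U_k=1$ with the book at rest, which means that $P_k=V=\varrho B_k$ for all $k$ at time
zero. For $\Pi q\varrho<1$ these conditions read $V=\varrho E_k/(1-\Pi q\varrho)$. Together with the
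formula for $V$ they determine one common value $E_k\in(0,1)$.

As in \cite[Corollary~5.12]{Ram26}, the squared volatility is the conditional variance that the
random timing of the desks gives to the next move of the mid price. Each desk contributes the square
of its effect on that move, times the variance of its decision to act. We evaluate this sum along
\eqref{eq:model}. With equally many desks of equal volume within each cluster and side, it is a
constant multiple of
\begin{equation}\label{eq:variance}
 S=\varrho\sum_kw_k^2\,U_kB_k^2\cosh\bigl(2\eta(1-E_k)\bigr)\,(1-q\varrho U_k).
\end{equation}

\subsection{The regime}\label{sec:regime}
We consider a sequence of markets and observe market $n$ on $[0,n]$. We fix $\alpha\in(0,1)$ and
write
\[
 p=\frac1\alpha,\qquad H=1-\frac1{2\alpha},\qquad \bar w(a)=\sum_{k:\,\tau_k>a}w_k .
\]

\begin{assumption}[Regime]\label{ass:regime}
The constants $A>0$ and $\Pi\ge0$ and the signal $\varrho$ do not depend on $n$. Moreover, the
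following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Horizons.} We have $\tau_K\le n^C$, $\min_kw_k\ge n^{-C}$ and $\bar w(a)\le Ca^{-\alpha}$ for
all $a>0$. There is $c_0>0$ such that $a_n^\alpha\,\bar w(a_n)\to c_0$ whenever $a_n\to\infty$ and
$a_n=O(n)$.
\item \emph{Signal.} The process $\varrho$ is stationary with mean one and has a finite range of
dependence. Its paths are continuously differentiable with $1/C\le\varrho\le C$ and $|\varrho'|\le C$,
and $\sigma^2=2\int_0^\infty\operatorname{Cov}(\varrho_0,\varrho_t)\,dt>0$.
\item \emph{Threshold.} We have $\beta=1+\theta/\sqrt n$ for some $\theta\in\mathbb R$.
\item \emph{Fast book.} The number $\delta=\max\{\varepsilon,q,\eta,\mu\}$ satisfies
$\ln(1/\delta)/(n^H+\ln^2n)\to\infty$.
\end{enumerate}
\end{assumption}

The horizons $\tau_k=\Omega^{k-1}$ and volumes $w_k\propto\tau_k^{-\alpha}$ of \cite{Ram26} satisfy (a)
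with $c_0=1$, for instance if $\Omega=1+1/n$ and $\tau_K\sim n^2$. The choice $\tau_k=k$,
$w_k\propto k^{-1-\alpha}$ and $K=n^2$ also satisfies (a). Condition (d) is strong. It ensures that the
book stays fast during the deepest lulls of the activity. From now on Assumption~\ref{ass:regime} is
in force.

\section{The order book on the fast time scale}\label{sec:book}

A fast book settles where each cluster closes its gap as quickly as the mid price opens it, that is,
at $\varrho U_kB_k=V$. The mid price in turn keeps the two sides in balance, which forces
$\sum_kw_kB_k\approx1$. Together these relations give $V\approx\varrho\Lambda$, where
\[
 \Lambda=\Bigl(\sum_k\frac{w_k}{U_k}\Bigr)^{-1}
\]
is the harmonic mean of the rates. We now prove this with a bound on the relative error, which we
need because the rates will become very small.

\begin{proposition}[Harmonic mean]\label{prop:harmonic}
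There is a constant $c_R>0$ such that the following holds for large $n$. Let $R=\delta^{-c_R}$. The
solution of \eqref{eq:model} exists up to the first time $\zeta$ at which some $U_k$ leaves $(1/R,R)$.
Up to this time,
\[
 \Bigl|\frac{U_kB_k}{\Lambda}-1\Bigr|\le\sqrt\delta,\qquad
 \Bigl|\frac{\lambda}{\beta\varrho\Lambda}-1\Bigr|\le\sqrt\delta,\qquad
 \frac12\min_kw_k\le\frac{S}{\varrho\Lambda}\le2 .
\]
\end{proposition}

Every cluster thus contributes the same updates per unit of volume, however often its desks act.

\begin{proof}
We write $O_*(x)$ for a quantity bounded by $R^Cx$ with an absolute exponent $C$. Only finitely many
exponents occur, and we choose $c_R$ so small that $R^C\delta\le\sqrt\delta$ for all of them. Let
$J_k=\varrho U_kB_k$, let $J^+$ and $J^-$ be the largest and the smallest of $V,J_1,\dots,J_K$, and let
$\omega=\ln(J^+/J^-)$. Consider the maximal time interval on which
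\begin{equation}\label{eq:bootstrap}
 R^{-1}<U_k<R,\qquad R^{-2}<V<R^2,\qquad J^+<2J^- .
\end{equation}
These conditions hold at time zero, where $\omega=0$ and $V=\varrho+O(\delta)$.

On this interval $P_k$ is an average of past values of $V$. Hence $P_k$, $B_k$, $1/B_k$, $E_k$ and
$\lambda$ are $O_*(1)$, and $\cosh(\eta(1-E_k))=1+O_*(\delta)$. The formula for $V$ gives
$\sum_kw_k(1-E_k)=O_*(\delta)$, and therefore
\begin{equation}\label{eq:balance}
 \sum_k\frac{w_kJ_k}{U_k}=\varrho\sum_kw_kB_k=\varrho\,\bigl(1+O_*(\delta)\bigr).
\end{equation}
Since $\tau_k\ge1$, the quantities $(\ln\varrho U_k)'$ and $P_k'/B_k$ are $O_*(1)$. Thus
\[
 (\ln J_k)'=\frac{\varrho U_k}\varepsilon\Bigl(\frac V{J_k}-1\Bigr)+O_*(1),\qquad
 V'=\frac A{q\varepsilon}\sum_kw_k\cosh\bigl(\eta(1-E_k)\bigr)(J_k-V).
\]
In particular $V'\le0$ when $V=J^+$, and $V'\ge0$ when $V=J^-$. With $\rho=R^{-2}/\delta\le\varrho U_k/\varepsilon$
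we obtain, at almost every time,
\[
 (\ln J^+)'\le R^C-\rho\Bigl(1-\frac V{J^+}\Bigr),\qquad
 (\ln J^-)'\ge-R^C+\rho\Bigl(\frac V{J^-}-1\Bigr).
\]
Subtracting and using $V\ge J^-$ and $\omega<\ln2$, we find
$\omega'\le2R^C-\rho(1-e^{-\omega})\le2R^C-\rho\,\omega/2$. As $\omega(0)=0$, this gives
$\omega=O_*(\delta)$. By \eqref{eq:balance}, the velocity $V$ and all $J_k$ then equal
$\varrho\Lambda(1+O_*(\delta))$.

Since $1/R<\Lambda<R$, the last two conditions in \eqref{eq:bootstrap} hold with room to spare. All
variables are bounded, so the interval can end only at $\zeta$. Inserting the value of $J_k$ into
\eqref{eq:model} and \eqref{eq:variance}, we obtain the first two claims and
$S=\varrho\Lambda^2(1+O_*(\delta))\sum_kw_k^2/U_k$. The third claim follows because
$\Lambda\sum_kw_k^2/U_k$ is a weighted average of the $w_k$.
\end{proof}

\begin{remark}[What freezing leaves out]\label{rem:frozen}
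The size of the updates per unit activity of cluster $k$, called $\kappa_k$ in \cite{Ram26}, is
proportional to $B_k\approx\Lambda/U_k$. Freezing it replaces $\Lambda$ by $\sum_kw_kU_k$. The two means
have the same derivative when all rates are equal. Moreover, by \eqref{eq:balance} the sum
$\sum_kw_k\kappa_k$ is nearly constant even though its terms are not. Neither a test of the linear
response nor a test of the constancy of this sum can therefore tell the two markets apart.
\end{remark}

It is convenient to continue the market after $\zeta$ by the rule $\lambda=\beta\varrho\Lambda$, which
defines positive rates for all times. We work with this continued market and show in
Proposition~\ref{prop:reduction} that it agrees with \eqref{eq:model} on $[0,n]$ with probability
tending to one.

\section{From the order book to a system of queues}\label{sec:queues}

The harmonic mean makes the logarithms of the rates obey a conservation law
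(Section~\ref{sec:conservation}). We use it to express the activity through queues
(Section~\ref{sec:pathwise}) and then bound these queues when there are many horizons
(Section~\ref{sec:many}).

\subsection{Conservation}\label{sec:conservation}
Let
\[
 x_k=\ln U_k,\qquad Y_t=\int_0^t\Bigl(\frac{\lambda_s}{\Lambda_s}-1\Bigr)ds .
\]
By Proposition~\ref{prop:harmonic} we have
\begin{equation}\label{eq:driver}
 |Y'-(\beta\varrho-1)|\le C\sqrt\delta ,
\end{equation}
so $Y$ is the integrated excess of information up to a negligible error.

\begin{lemma}[Conservation law]\label{lem:conservation}
For every $t\ge0$ we have $\sum_kw_k\tau_k\,x_k(t)=Y_t$. Moreover, $\tau_kU_k(t)$ increases with $k$.
\end{lemma}

Only the signal can change the total of the quantities $w_k\tau_kx_k$. The desks merely pass it
between horizons.

\begin{proof}
We have $\tau_kx_k'=\lambda/U_k-1$. Multiplying by $w_k$ and summing gives $\lambda/\Lambda-1=Y'$. The
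second claim follows from $\tau_kU_k(t)=\tau_ke^{-t/\tau_k}+\int_0^te^{-(t-s)/\tau_k}\lambda_s\,ds$.
\end{proof}

\subsection{A pathwise formula}\label{sec:pathwise}
For a continuous path $y$ and $g\ge0$, let
\[
 G_g[y](t)=\max_{0\le s\le t}\bigl(y_s-y_t-g(t-s)\bigr).
\]
This is the content of a queue with input $-y$ and service rate $g$. Further, let
\[
 m(a)=\sum_{j:\,\tau_j\le a}w_j\tau_j,\qquad g(a)=\sum_jw_j\min\{1,\tau_j/a\},\qquad
 m_k=m(\tau_k),\qquad g_k=g(\tau_k),
\]
and
\begin{equation}\label{eq:M}
 \cM_t=\frac{Y_t}{m_K}-\sum_{k=2}^K\Bigl(\frac1{m_{k-1}}-\frac1{m_k}\Bigr)G_{g_k}[Y](t).
\end{equation}

\begin{theorem}[Pathwise formula]\label{thm:pathwise}
For every $t\ge0$,
\[
 -\ln\frac{m_K}{m_1}\;\ln\Bigl(1+\frac{m_K\,(t+Y_t)}{m_1^2}\Bigr)
 \le x_1(t)-\cM_t\le\ln\frac{m_K}{m_1}\;\ln\tau_K .
\]
\end{theorem}

The rates interact nonlinearly, but the queues in \eqref{eq:M} do not interact at all. The proof uses
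only Lemma~\ref{lem:conservation}, so the formula holds for arbitrary horizons, volumes and signals.

\begin{proof}
Let $\bar x_k=m_k^{-1}\sum_{j\le k}w_j\tau_jx_j$. For $k\ge2$ we measure how far the faster clusters lie
below cluster $k$ by
\[
 D_k=\sum_{j<k}w_j\tau_j(x_k-x_j)=m_k(x_k-\bar x_k)=m_{k-1}(x_k-\bar x_{k-1}).
\]
Then $\bar x_k-\bar x_{k-1}=(1/m_{k-1}-1/m_k)D_k$. Since $\bar x_1=x_1$ and $\bar x_K=Y/m_K$, we obtain
\begin{equation}\label{eq:telescope}
 x_1=\frac Y{m_K}-\sum_{k=2}^K\Bigl(\frac1{m_{k-1}}-\frac1{m_k}\Bigr)D_k .
\end{equation}
Let $r_j=\lambda/U_j$, so that $\tau_jx_j'=r_j-1$ and $\sum_jw_jr_j=1+Y'$. Differentiating $D_k$ and using
$g_k=m_k/\tau_k+\sum_{j>k}w_j$, we find
\begin{equation}\label{eq:queue}
 D_k'=-Y'-g_k+F_k,\qquad F_k=\frac{m_k}{\tau_k}\,r_k+\sum_{j>k}w_jr_j\ge0 .
\end{equation}

\emph{Lower bound on $D_k$.} For $j<k$, Lemma~\ref{lem:conservation} gives
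$x_k-x_j\ge\ln(\tau_j/\tau_k)$. Hence $D_k\ge-m_{k-1}\ln\tau_K$ at all times. Integrating
\eqref{eq:queue} over $[s,t]$ and maximizing over $s$, we obtain
\[
 D_k(t)\ge G_{g_k}[Y](t)-m_{k-1}\ln\tau_K .
\]

\emph{Upper bound on $D_k$.} For $j>k$, the same lemma gives $r_j\le r_k\tau_j/\tau_k$, so that
$F_k\le r_km_K/\tau_k$. Write $m=m_{k-1}$ and $\Psi=e^{D_k/m}$. By Jensen's inequality,
\[
 r_k\,m\,\Psi\le r_k\sum_{j<k}w_j\tau_je^{x_k-x_j}=\sum_{j<k}w_j\tau_jr_j\le\tau_k(1+Y').
\]
Thus $F_k\Psi\le(m_K/m)(1+Y')$, and \eqref{eq:queue} becomes the linear inequality
\[
 \Psi'\le-\frac{Y'+g_k}m\,\Psi+\frac{m_K}{m^2}(1+Y'),\qquad\Psi(0)=1 .
\]
The integrating factor from $s$ to $t$ is $\exp((Y_s-Y_t-g_k(t-s))/m)\le\exp(G_{g_k}[Y](t)/m)$. As
$1+Y'>0$, we obtain
\[
 D_k(t)\le G_{g_k}[Y](t)+m_{k-1}\ln\Bigl(1+\frac{m_K(t+Y_t)}{m_1^2}\Bigr).
\]
We insert both bounds into \eqref{eq:telescope} and use
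$\sum_{k\ge2}(1-m_{k-1}/m_k)\le\ln(m_K/m_1)$.
\end{proof}

\subsection{Many horizons}\label{sec:many}
To apply the formula we need the behavior of its weights and of its input. Let $c_1=c_0/(1-\alpha)$.

\begin{lemma}[Weights of the queues]\label{lem:weights}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $a_n\to\infty$ and $a_n=O(n)$, then $g(a_n)\sim c_1a_n^{-\alpha}$ and
$m(a_n)\sim\alpha c_1a_n^{1-\alpha}$.
\item For every $c_2>0$ there is $C$ such that, for large $n$, every $k$ with $g_k\le1-c_2$ satisfies
$1/m_{k-1}\le Cg_k^{\,p-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $g(a)=\int_0^1\bar w(as)\,ds$ and $m(a)=a\,(g(a)-\bar w(a))$, so (i) follows from
Assumption~\ref{ass:regime}(a) by dominated convergence. By (i), there is $a_0$ such that
$g(a)\ge ca^{-\alpha}$ and $m(a/2)\ge ca^{1-\alpha}$ for $a_0\le a\le n$ and large $n$. Let
$a=\min\{\tau_k,n\}$. As $g(\cdot)$ decreases, we have $g_k\ge ca^{-\alpha}$. If $a\ge a_0$, then
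$m_{k-1}\ge m(a/2)\ge ca^{1-\alpha}$. If $a<a_0$, the same bound follows from
$m_{k-1}\ge\sum_{j<k}w_j\ge1-g_k\ge c_2$. Since $p-1=(1-\alpha)/\alpha$, we obtain (ii).
\end{proof}

\runin{The input}
Let $y^n_t=Y_{nt}/\sqrt n$ and $y_t=\sigma W_t+\theta t$ for $t\in[0,1]$, where $W$ is a standard Brownian
motion. We cut $\int_s^t(\varrho-1)$ into blocks longer than the range of dependence and apply Hoeffding's
inequality to the odd and to the even blocks. This gives
\[
 \mathbb P\Bigl(\Bigl|\int_s^t(\varrho_u-1)\,du\Bigr|>x\Bigr)\le C\exp\Bigl(-\frac{cx^2}{t-s}\Bigr).
\]
We combine this bound with \eqref{eq:driver}, the invariance principle for finitely dependent sequences
\cite[Section~19]{Bil99} and the moment criterion for tightness in H\"older spaces \cite{Lam62}. For
every $\gamma<1/2$ we obtain
\begin{equation}\label{eq:donsker}
 y^n\to y\quad\text{in law for the $\gamma$-H\"older norm.}
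\end{equation}
As $Y'$ is bounded, a union bound over integer times further shows that, with probability tending to one,
\begin{equation}\label{eq:modulus}
 |Y_t-Y_s|\le C\sqrt{(t-s)\ln n}\qquad\text{for all }0\le s<t\le n .
\end{equation}

\runin{The rescaled formula}
By \eqref{eq:driver} there is $c_2>0$ with $1+Y'\ge c_2$ for large $n$. The queues with $g_k>1-c_2$ are
then always empty. Since $G_g[Y](nt)=\sqrt n\,G_{g\sqrt n}[y^n](t)$ and $1/2-H=(p-1)/2$, we can write
\eqref{eq:M} as
\begin{equation}\label{eq:rescaled}
 \frac{\cM_{nt}}{n^H}=\frac{Y_{nt}}{n^Hm_K}-\int_0^\infty G_g[y^n](t)\,\nu_n(dg).
\end{equation}
Here $\nu_n$ puts the mass $n^{(p-1)/2}(1/m_{k-1}-1/m_k)$ at the point $g_k\sqrt n$ for every $k$ with
$g_k\le1-c_2$. The masses telescope, so Lemma~\ref{lem:weights} gives
\begin{equation}\label{eq:nu}
 \nu_n((0,g])\le Cg^{p-1}\quad\text{for all }g>0,\qquad m_K\ge m(n)\ge cn^{1-\alpha}.
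\end{equation}
If $\alpha>1/2$, we fix $\gamma\in(1-\alpha,1/2)$. A path $f$ on $[0,1]$ with $\gamma$-H\"older constant $L$
satisfies
\begin{equation}\label{eq:holder}
 G_g[f](t)\le\max_{0\le u\le1}(Lu^\gamma-gu)\le C_L\min\bigl\{1,g^{-\gamma/(1-\gamma)}\bigr\},
 \qquad\frac\gamma{1-\gamma}>p-1 .
\end{equation}

\begin{proposition}[Reduction to the queues]\label{prop:reduction}
With probability tending to one, $\zeta>n$ and
\[
 \sup_{t\le n}|\ln\lambda_t-\cM_t|+\sup_{t\le n}|\ln S_t-\cM_t|\le C\ln^2n .
\]
If $\alpha\le1/2$, then also $\sup_{t\le n}|\ln\lambda_t|\le C\ln^2n$ with probability tending to one.
\end{proposition}

Fluctuations of the logarithm of the activity can thus grow as a power of $n$ only if $\alpha>1/2$.

\begin{proof}
By Lemma~\ref{lem:conservation} we have $U_1/\tau_K\le\Lambda\le U_1/w_1$, and $\lambda/\Lambda$ is bounded
above and below. Hence $|\ln\lambda-x_1|\le C\ln n$. As $m_K\le n^C$ and $m_1\ge n^{-C}$,
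Theorem~\ref{thm:pathwise} gives $|\ln\lambda-\cM|\le C\ln^2n$ on $[0,n]$ for the continued market.

We next bound $\cM$. Let $\alpha>1/2$. By \eqref{eq:nu} and \eqref{eq:holder}, a sum over dyadic ranges of
$g$ bounds the integral in \eqref{eq:rescaled} in terms of the H\"older constant of $y^n$, which is
tight. The first term in \eqref{eq:rescaled} is at most $Cn^{\alpha-1/2-H}\|y^n\|_\infty$ in absolute value,
and it vanishes because $H=(\alpha-1/2)/\alpha>\alpha-1/2$. Thus $n^{-H}\sup_{t\le n}|\cM_t|$ is tight.

Let $\alpha\le1/2$. On the event \eqref{eq:modulus} we have $G_g[Y]\le C(\ln n)/g$ and
$|Y|/m_K\le C\sqrt{\ln n}$. Since $p\ge2$, Lemma~\ref{lem:weights}(ii) gives $1/m_{k-1}\le Cg_k$ for every
queue that is not empty. Therefore
\[
 \sup_{t\le n}|\cM_t|\le C\sqrt{\ln n}+C\ln n\sum_{k\ge2}\Bigl(1-\frac{m_{k-1}}{m_k}\Bigr)\le C\ln^2n .
\]

In both cases $\sup_{t\le n}|\ln\lambda_t|/\ln R\to0$ in probability by Assumption~\ref{ass:regime}(d). Each
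$U_k$ is an average of one and of past values of $\lambda$, so $\mathbb P(\zeta\le n)\to0$. The bound for $S$
now follows from Proposition~\ref{prop:harmonic}.
\end{proof}

\section{Roughness}\label{sec:rough}

We first find the limit for $\alpha>1/2$ (Section~\ref{sec:above}) and describe its law
(Section~\ref{sec:law}). We then turn to $\alpha<1/2$ (Section~\ref{sec:below}) and to $\alpha=1/2$
(Section~\ref{sec:critical}). Convergence of processes refers to the uniform norm on $[0,1]$, and
$y_t=\sigma W_t+\theta t$ as before.

\subsection{Tails above one half}\label{sec:above}
Let $\alpha\in(1/2,1)$, so that $p\in(1,2)$. For a $\gamma$-H\"older path $f$, let $\mathcal C_t$ be the least
concave majorant of the reversed path $u\mapsto f_{t-u}-f_t$ on $[0,t]$. We define its energy by
\begin{equation}\label{eq:energy}
 \cE_t(f)=\int_0^t\bigl(\mathcal C_t'(u)\bigr)_+^{\,p}\,du=p(p-1)\int_0^\infty g^{p-2}\,G_g[f](t)\,dg .
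\end{equation}
The two expressions agree because $G_g[f](t)=\int_0^t(\mathcal C_t'(u)-g)_+\,du$ and
$p(p-1)\int_0^\infty g^{p-2}(x-g)_+\,dg=x_+^p$. By \eqref{eq:holder}, the energy is finite and continuous in
$t$.

\begin{theorem}[Limit of the log-volatility]\label{thm:main}
Let Assumption~\ref{ass:regime} hold with $\alpha\in(1/2,1)$, and let $H=1-1/(2\alpha)$. Then, in law,
\[
 \Bigl(\frac{\ln\lambda_{nt}}{n^H},\ \frac{\ln S_{nt}}{n^H}\Bigr)_{t\in[0,1]}\longrightarrow(X,X),
 \qquad X_t=-\Bigl(\frac{1-\alpha}{c_0}\Bigr)^{1/\alpha}\cE_t(y).
\]
\end{theorem}

The exponent has a simple reading. The queue of a horizon $\tau$ is served at a rate of order
$\tau^{-\alpha}$, so a Brownian input keeps it busy for a time $t$ of order $\tau^{2\alpha}$. During this time
the desks with horizon $\tau$ see almost no activity. The logarithm of their rate falls by
$t/\tau=t^{1-1/(2\alpha)}$.

\begin{proof}
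By Proposition~\ref{prop:reduction} and its proof, it suffices to treat the integral in
\eqref{eq:rescaled}. Fix $g>0$ and define $a_n$ by $g(a_n)=g/\sqrt n$. By Lemma~\ref{lem:weights}(i) and
monotonicity, $a_n\sim(c_1\sqrt n/g)^p$, which tends to infinity and is $o(n)$. The atoms of $\nu_n$ in $(0,g]$
belong to the clusters with $\tau_k\ge a_n$. As $m_K/m(a_n)\to\infty$, the same lemma gives
\[
 \nu_n((0,g])=n^{(p-1)/2}\Bigl(\frac1{m(a_n-)}-\frac1{m_K}\Bigr)\longrightarrow p\,c_1^{-p}g^{p-1}.
\]
On every bounded interval $\nu_n$ thus converges weakly to $c_1^{-p}p(p-1)g^{p-2}\,dg$.

By \eqref{eq:donsker} and the Skorokhod representation, we may assume that $y^n\to y$ almost surely in the
$\gamma$-H\"older norm. For $t\le1$ the quantity $G_g[f](t)$ is $1$-Lipschitz in $g$ and $2$-Lipschitz in $f$
for the uniform norm. For every $M$, the part of the integral over $(0,M]$ therefore converges uniformly in
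$t$ to the corresponding part of $c_1^{-p}\cE_t(y)$. By \eqref{eq:nu} and \eqref{eq:holder}, the part over
$(M,\infty)$ is at most a random constant times $M^{p-1-\gamma/(1-\gamma)}$, uniformly in $n$ and $t$, and the
same holds for the limit. We conclude by letting $M\to\infty$.
\end{proof}

\begin{remark}[The book is necessary]
A frozen book has $\lambda=\mu+\beta\varrho\sum_kw_kU_k\ge c\,w_Ke^{-t/\tau_K}\ge n^{-C}$ on $[0,n]$. No limit of
$n^{-H}\ln\lambda_{nt}$ can then be negative, whereas $X_t<0$ almost surely for each $t>0$. Under the
arithmetic mean the slow desks hold the activity up. Under the harmonic mean the least active desks hold
it down.
\end{remark}

\subsection{The law of the limit}\label{sec:law}
For $\theta=0$ the limit $X$ is a negative multiple of $\cE_t=\cE_t(W)$. We now show that $H$ is its Hurst
parameter in the sense in which roughness is measured in \cite{GJR18,Ram26}, namely through empirical
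moments of increments.

\begin{proposition}[Energy of the concave majorant]\label{prop:limit}
Let $\alpha\in(1/2,1)$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item The process $(\cE_t)_{t\ge0}$ is self-similar with index $H$. The variable $\cE_1$ has the law of
$\sum_{i\ge1}L_i^H(\mathcal N_i)_+^{1/\alpha}$, where $(L_i)$ is the uniform stick-breaking of $[0,1]$ and the
$\mathcal N_i$ are standard Gaussian variables, independent of each other and of $(L_i)$.
\item There is a centered variable $\xi$ with finite moments such that, as $\Delta\to0$, the increment
$\Delta^{-H}(\cE_{t+\Delta}-\cE_t)$ converges in law to $\xi$ for every $t>0$. Moreover, for every $r\ge1$,
\[
 \Delta^{-rH}\int_0^{1-\Delta}|\cE_{t+\Delta}-\cE_t|^r\,dt\longrightarrow\E|\xi|^r\qquad\text{in }L^1 .
\]
\item For large $x$ we have $\mathbb P(\xi>x)\ge\exp(-Cx^{2\alpha})$. In particular $\xi$ is neither zero nor
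Gaussian.
\end{enumerate}
\end{proposition}

The variogram of $X$ is thus asymptotic to a positive deterministic multiple of $\Delta^{2H}$. By the
Cameron--Martin theorem this remains true, in probability, for every $\theta$.

\begin{proof}
Self-similarity follows from \eqref{eq:energy} and Brownian scaling, as $1-p/2=H$. By
\cite[Proposition~1 and Theorem~1]{PU12}, the faces of the concave majorant of a Brownian motion on $[0,1]$
have total length one. In a suitable order, their lengths and increments have the law of
$(L_i,\sqrt{L_i}\,\mathcal N_i)_{i\ge1}$. Face $i$ contributes $L_i^{1-p/2}(\mathcal N_i)_+^p$ to the energy,
which proves (i).

For (ii), extend $W$ to the whole line. Write $G_g=G_g[W]$ and let
$\tilde G_g(t)=\sup_{s\le t}(W_s-W_t-g(t-s))$. The variable $\tilde G_g(t)$ is exponential with mean
$1/(2g)$, and $0\le G_g\le\tilde G_g$. Over $[t,t+1]$ each of the two queues changes by at most $g$ plus the
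oscillation of $W$. Both increments thus have an $L^r$ norm of at most $C_r\min\{1,1/g\}$, which is integrable
against $g^{p-2}\,dg$. Hence
\[
 \xi_t=p(p-1)\int_0^\infty g^{p-2}\bigl(\tilde G_g(t+1)-\tilde G_g(t)\bigr)\,dg
\]
is centered and has finite moments. As a function of the shifted increments of $W$, it is stationary and
ergodic. Set $\xi=\xi_0$.

For fixed $g$ we have $\|\tilde G_g(t)-G_g(t)\|_{L^r}\to0$ as $t\to\infty$, because the supremum in
$\tilde G_g(t)$ is attained at a finite lag whose law does not depend on $t$. By dominated convergence,
$\|\cE_{t+1}-\cE_t-\xi_t\|_{L^r}\to0$. By self-similarity, the two expressions in (ii) have the laws of
\[
 \cE_{t/\Delta+1}-\cE_{t/\Delta}\qquad\text{and}\qquad\Delta\int_0^{1/\Delta-1}|\cE_{s+1}-\cE_s|^r\,ds .
\]
The first converges in law to $\xi$, and the second converges in $L^1$ to $\E|\xi|^r$ by the ergodic theorem.

For (iii), let $d=W_0-W_1$ and suppose that $d\ge1$. We use $\tilde G_g(1)\ge\tilde G_g(0)+d-g$ for $g\le d$
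and $\tilde G_g(1)\ge0$ for $g>d$. This gives
\[
 \xi\ge d^{\,p}-p(p-1)\int_1^\infty g^{p-2}\,\tilde G_g(0)\,dg .
\]
The last integral is finite and independent of $d$. Thus $\mathbb P(\xi>x)\ge c\,\mathbb P(d>(2x)^\alpha)$ for
large $x$, which proves the claim since $2\alpha<2$.
\end{proof}

\subsection{Tails below one half}\label{sec:below}
For $\alpha\le1/2$ the queues are no larger than the error of the pathwise formula. We therefore return to
the conservation law and study the cumulated activity
\[
 N^n_t=\frac1n\int_0^{nt}\lambda_s\,ds,\qquad t\in[0,1].
\]
We call a continuous nondecreasing function $N$ on $[0,1]$ with $N_0=0$ a \emph{flow}. For a flow and $a>0$,
let
\[
 \mathcal U_a[N](t)=e^{-t/a}+\frac1a\int_0^te^{-(t-s)/a}\,dN_s,\qquad h_a[N](t)=a\ln\mathcal U_a[N](t).
\]
Let $\varpi_n$ be the measure with the mass $n^\alpha w_k$ at each point $\tau_k/n$. By
Assumption~\ref{ass:regime}(a),
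\begin{equation}\label{eq:tails}
 \varpi_n((a,\infty))\le Ca^{-\alpha},\qquad\varpi_n((a,\infty))\to c_0a^{-\alpha}\qquad\text{for every }a>0 .
\end{equation}
Since $U_k(nt)=\mathcal U_{\tau_k/n}[N^n](t)$, the conservation law reads
\begin{equation}\label{eq:abeln}
 \int h_a[N^n](t)\,\varpi_n(da)=n^{\alpha-1/2}\,y^n_t .
\end{equation}
The following lemma adapts the maximum principle for fractional derivatives \cite{Luc09} to this equation.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $\varpi$ be a measure on $(0,\infty)$ with $\varpi([1,2])\ge c>0$. Let $N$ and $\tilde N$ be flows for which
$\phi_t=\int h_a[N](t)\,\varpi(da)$ and $\tilde\phi_t=\int h_a[\tilde N](t)\,\varpi(da)$ converge absolutely and
are bounded by $L$ in absolute value. Then
\[
 N_1\le Ce^{CL},\qquad\|N-\tilde N\|_\infty\le C_L\|\phi-\tilde\phi\|_\infty,
\]
where $C$ depends only on $c$, and $C_L$ only on $c$ and $L$. The same holds on every interval
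$[0,t_0]\subset[0,1]$.
\end{lemma}

The signal thus determines the flow in a stable way, uniformly in the number of horizons.

\begin{proof}
Suppose that $D=N-\tilde N$ attains a maximum $d>0$ at $t$. Integration by parts gives
\begin{equation}\label{eq:touch}
 \int_0^te^{-(t-s)/a}\,dD_s=e^{-t/a}D_t+\frac1a\int_0^te^{-(t-s)/a}(D_t-D_s)\,ds\ge e^{-1/a}d .
\end{equation}
Hence $h_a[N](t)\ge h_a[\tilde N](t)$ for every $a$. For $a\in[1,2]$ we also have
$\mathcal U_a[\tilde N]\le1+\tilde N_1$, and so
\[
 \phi_t-\tilde\phi_t\ge c\,\ln\Bigl(1+\frac d{2e(1+\tilde N_1)}\Bigr).
\]
The choice $\tilde N_t=t$, for which $\tilde\phi=0$, gives the first claim. With both flows bounded, the same
inequality and its counterpart with $N$ and $\tilde N$ exchanged give the second.
\end{proof}

We write $I^\alpha f(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}f(s)\,ds$ for the fractional integral, and
we let $c_*=c_0\Gamma(1+\alpha)\Gamma(1-\alpha)$.

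\begin{theorem}[Gaussian fluctuations]\label{thm:below}
Let Assumption~\ref{ass:regime} hold with $\alpha\in(0,1/2)$. Then, in law,
\[
 n^{1/2-\alpha}\bigl(N^n_t-t\bigr)\longrightarrow\frac{I^\alpha y(t)}{c_*}
 =\frac1{c_*\Gamma(1+\alpha)}\int_0^t(t-s)^\alpha\,(\sigma\,dW_s+\theta\,ds).
\]
\end{theorem}

On large scales the activity thus fluctuates as a Gaussian fractional noise with the negative exponent
$\alpha-1/2$, as its linear response predicts.

\begin{proof}
Let $s_n=n^{\alpha-1/2}\to0$. The continued market is a function of $y^n$, so we may assume that $y^n\to y$
uniformly. For a continuous function $f$, consider $\tilde N^n_t=t+s_nI^1f(t)$, which is a flow for large $n$.
As $|\mathcal U_a[\tilde N^n]-1|\le s_n\|f\|_\infty\min\{1,1/a\}$, we have
\[
 h_a[\tilde N^n](t)=s_n\int_0^te^{-(t-s)/a}f(s)\,ds+O\bigl(s_n^2\min\{a,1\}\bigr).
\]
By \eqref{eq:tails}, the integral $\int\min\{a,1\}\,\varpi_n(da)$ is bounded. Moreover,
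\[
 \int e^{-u/a}\,\varpi_n(da)=\int_0^\infty\varpi_n\bigl((u/r,\infty)\bigr)\,e^{-r}\,dr
\]
is at most $Cu^{-\alpha}$ and converges to $c_0\Gamma(1+\alpha)u^{-\alpha}$. Therefore
$s_n^{-1}\int h_a[\tilde N^n]\,\varpi_n(da)\to c_*I^{1-\alpha}f$ uniformly. By \eqref{eq:abeln},
Lemma~\ref{lem:comparison} and $I^1=I^\alpha I^{1-\alpha}$, we obtain
\[
 \limsup_{n\to\infty}\ \sup_{t\le1}\Bigl|\frac{N^n_t-t}{s_n}-\frac{I^\alpha y(t)}{c_*}\Bigr|
 \le C\,\|y-c_*I^{1-\alpha}f\|_\infty ,
\]
where $C$ does not depend on $f$. Every polynomial without constant term has the form $c_*I^{1-\alpha}f$ with
a continuous $f$. As $y_0=0$, the right side can be made arbitrarily small.
\end{proof}

\subsection{The critical tail}\label{sec:critical}
For $\alpha=1/2$ the factor $n^{\alpha-1/2}$ in \eqref{eq:abeln} equals one, so the equation keeps its form in
the limit. The difficulty is that the limit of $\varpi_n$ has infinite mass near zero, where part of the
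conserved quantity could be lost.

\begin{theorem}[A nonlinear Abel equation]\label{thm:critical}
Let Assumption~\ref{ass:regime} hold with $\alpha=1/2$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every continuous $f$ with $f_0=0$ there is a unique flow $N=\Phi(f)$ such that
\begin{equation}\label{eq:abel}
 \frac{c_0}2\int_0^\infty\ln\Bigl(e^{-t/a}+\frac1a\int_0^te^{-(t-s)/a}\,dN_s\Bigr)\frac{da}{\sqrt a}=f_t,
 \qquad t\in[0,1],
\end{equation}
with an absolutely convergent integral. This flow is strictly increasing, and $\Phi$ is Lipschitz on bounded
sets.
\item The cumulated activity $N^n$ converges in law to $N=\Phi(y)$.
\item There is $\chi>0$ such that, almost surely, the measure $dN$ in \textup{(ii)} is carried by a set of
Hausdorff dimension at most $1-\chi$.
\end{enumerate}
\end{theorem}

The limiting market is active in every interval of time, yet all its activity takes place on a set of
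Lebesgue measure zero.

\begin{proof}[Proof of (i) and (ii)]
Uniqueness and the Lipschitz bound follow from Lemma~\ref{lem:comparison}. We show that if flows $N^n$ satisfy
$\int h_a[N^n]\,\varpi_n(da)=f^n$ with $f^n\to f$ uniformly, then $N^n$ converges uniformly to a strictly
increasing solution of \eqref{eq:abel}. This proves (ii) by \eqref{eq:donsker} and \eqref{eq:abeln}. It also
proves existence. Indeed, we can choose smooth $f^n\to f$ with $f^n_0=0$ and $|(f^n)'|\le\sqrt n/2$, set
$Y_{nt}=\sqrt n\,f^n_t$, and define a market by $\lambda=(1+Y')\Lambda$.

We drop the argument $N^n$ from $\mathcal U_a$ and $h_a$. By Lemma~\ref{lem:comparison} there is $M$ with
$N^n_1\le M$ for large $n$, so that $-1\le h_a\le a\ln(1+M/a)\le M$. Since
$a\ln(1+u/a)\le Cu^{1/4}\min\{a,u\}^{3/4}$, we obtain from \eqref{eq:tails}, for all $u,b>0$,
\begin{equation}\label{eq:small}
\begin{gathered}
 \int a\ln(1+u/a)\,\varpi_n(da)\le C\sqrt u,\\
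 \int_{(0,b]}a\ln(1+u/a)\,\varpi_n(da)\le C(ub)^{1/4},\qquad
 \int_{(0,b]}a\,\varpi_n(da)\le C\sqrt b .
\end{gathered}
\end{equation}

\emph{Step 1: every interval carries activity.} Fix $u\in(0,1)$ and $b>0$. Suppose that
$N^n_t-N^n_{t-u}\le e^{-u/b}$ for some $t\in[u,1]$. For $a>b$ we then have
$\mathcal U_a(t)\le e^{-u/a}(1+(M+1)/a)$. With \eqref{eq:small} this gives
$f^n_t\le C-u\,\varpi_n((b,\infty))$, which is impossible if $b$ is small and $n$ is large. Hence there is
$\vartheta=\vartheta(u)\in(0,1)$ such that $N^n_t-N^n_{t-u}>\vartheta$ for all $t\in[u,1]$ and large $n$.

\emph{Step 2: short horizons are negligible.} Let $Q_b(t)=\int_{(0,b]}h_a(t)\,\varpi_n(da)$. We claim that
\begin{equation}\label{eq:ui}
 \lim_{b\to0}\ \limsup_{n\to\infty}\ \|Q_b\|_\infty=0 .
\end{equation}
By \eqref{eq:small} we have $Q_b\le Cb^{1/4}$. For the lower bound, fix $u$ and $t$, and let $s$ maximize
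$v\mapsto N^n_v-\vartheta v$ on $[0,t]$. Then $N^n_t-N^n_s\le\vartheta(t-s)$, so $t-s<u$ by Step~1. The identity
in \eqref{eq:touch}, applied at the time $s$ to $D_v=N^n_v-\vartheta v$, gives $\mathcal U_a(s)\ge\vartheta$ for
every $a$. Consequently
\[
 Q_b(s)\ge-C\sqrt b\,\ln(1/\vartheta),\qquad
 \mathcal U_a(t)\le\mathcal U_a(s)+\frac{\vartheta u}a\le\mathcal U_a(s)\Bigl(1+\frac ua\Bigr).
\]
By \eqref{eq:small}, the integral of $h_a$ over $(b,\infty)$ thus grows by at most $C\sqrt u$ from $s$ to $t$.
This integral equals $f^n-Q_b$, and so
\[
 Q_b(t)\ge f^n_t-f^n_s-C\sqrt u-C\sqrt b\,\ln(1/\vartheta).
\]
Letting $n\to\infty$, then $b\to0$ and then $u\to0$, we obtain \eqref{eq:ui}.

\emph{Step 3: compactness.} For $s<t$ we have
$\mathcal U_a(t)\ge e^{-(t-s)/a}(\mathcal U_a(s)+(N^n_t-N^n_s)/a)$. We take logarithms, multiply by $a$ and
integrate over $a>b$ with $b<1$. Keeping the increment of $N^n$ only for $a\in[1,2]$, we find
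\[
 \varpi_n([1,2])\,\ln\Bigl(1+\frac{N^n_t-N^n_s}{2+M}\Bigr)
 \le|f^n_t-f^n_s|+2\|Q_b\|_\infty+\frac{C(t-s)}{\sqrt b}.
\]
By \eqref{eq:ui} the flows $N^n$ are equicontinuous.

\emph{Step 4: the limit.} Let $N$ be the uniform limit of a subsequence. It is strictly increasing by Step~1.
For fixed $b$ and $t$, the functions $a\mapsto h_a[N^n](t)$ converge uniformly on $(b,\infty)$ to the bounded
continuous function $h_a[N](t)$. On this interval $\varpi_n$ converges weakly to
$\varpi(da)=\frac{c_0}2a^{-3/2}\,da$. By \eqref{eq:ui}, we thus have $\int_b^\infty h_a[N](t)\,\varpi(da)\to f_t$
as $b\to0$. The positive part of $h_a[N](t)$ is integrable, so the integral converges absolutely and
\eqref{eq:abel} holds. By uniqueness the whole sequence converges.
\end{proof}

For the last claim we show that a drop of the signal creates a lull on every scale. We then use a fractional
moment, as is classical for multiplicative cascades \cite{KP76}.

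\begin{proof}[Proof of (iii)]
By the Cameron--Martin theorem we may take $\theta=0$. Set $N_t=t$ for $t<0$ and let
$\rho_r(t)=(N_t-N_{t-r})/r$. Then
\begin{equation}\label{eq:windows}
 \mathcal U_a(t)=\frac1{a^2}\int_0^\infty e^{-v/a}(N_t-N_{t-v})\,dv,\qquad
 \mathcal U_r(t)\le\sum_{j\ge0}e^{-j}\rho_r(t-jr).
\end{equation}

\emph{A drop creates a lull.} Let $r\le1/3$, $t\in[2r,1]$, $t_0=t-2r$ and $\vartheta=\rho_r(t)/2$. Let $s$
maximize $v\mapsto N_v-\vartheta v$ on $[t-r,t]$. Then $N_s-N_v\ge\vartheta(s-v)$ for $v\in[t-r,s]$, and comparing
$s$ with $t$ gives $N_s-N_{t-r}\ge\vartheta r$. Hence $N_s-N_{s-v}\ge\vartheta v$ for all $v\le r$, and
\eqref{eq:windows} gives $\mathcal U_a(s)\ge\vartheta/4$ for $a\le r$. For such $a$ we also have
$\mathcal U_a(t_0)\le(r/a)\,\mathcal U_r(t_0)$, because $a\,\mathcal U_a$ increases with $a$. For $a>r$ we use
$h_a(s)-h_a(t_0)\ge-2r$. Inserting these bounds into \eqref{eq:abel}, we obtain
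\[
 y_s-y_{t_0}\ge c_0\sqrt r\,\Bigl(\ln\frac{\rho_r(t)}{\mathcal U_r(t_0)}-C\Bigr).
\]
Thus $\rho_r(t)\le Ce^{-L}\mathcal U_r(t_0)$ on the event $\{\max_{[t-r,t]}y\le y_{t_0}-Lc_0\sqrt r\}$. This
event has a probability $\pi_L>0$ that depends on neither $r$ nor $t$. It is independent of $N$ on $[0,t_0]$,
which is a function of $y$ on $[0,t_0]$ by Lemma~\ref{lem:comparison}.

\emph{The fractional moment.} For $a_0,a_1,a_2\ge0$ we have
\[
 \sqrt{\frac{a_0+a_1+a_2}3}-\frac{\sqrt{a_0}+\sqrt{a_1}+\sqrt{a_2}}3
 \ge\max\Bigl\{0,\ \frac{\sqrt{a_2}}{10}-\frac{\sqrt{a_0}}3\Bigr\},
\]
since $\sqrt{a_1}+\sqrt{a_2}\le\sqrt{2(a_1+a_2)}$ and $1/\sqrt3-\sqrt2/3>1/10$. We apply this to
$a_j=\rho_r(t-jr)$, whose mean is $\rho_{3r}(t)$. We use the second entry of the maximum on the event above and
the first entry otherwise. Let $F(r)=\E\int_0^1\sqrt{\rho_r(t)}\,dt$. Replacing $t$ by $t-jr$ in the integrand
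raises this integral by at most $jr$. Dropping the last $2r$ units of time lowers it by at most
$\E\sqrt{2rN_1}\le C\sqrt r$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:comparison}. With
\eqref{eq:windows} we obtain
\[
 F(3r)\ge F(r)+\pi_L\Bigl(\frac1{10}-Ce^{-L/2}\Bigr)F(r)-C\sqrt r .
\]
We fix $L$ so large that the bracket is positive. Iterating, we find $\chi\in(0,1/2)$ with $F(r)\le Cr^\chi$ for
$r=3^{-i}$, $i\ge1$.

\emph{The dimension.} For such $r$, cut $[0,1]$ into intervals $J$ of length $r/2$ and discard the last one. The
mass of $J$ satisfies $N(J)\le r\rho_r(t)$ for every $t$ in the next interval. Hence
$\E\sum_J\sqrt{N(J)}\le2F(r)/\sqrt r$. The intervals with $N(J)\le r^{1-\chi}$ thus have an expected total mass of
at most $Cr^{\chi/2}$, which is summable over $i$. By the Borel--Cantelli lemma, almost surely $dN$-almost every
point lies in an interval with $N(J)>r^{1-\chi}$ for all large $i$. There are at most $N_1r^{\chi-1}$ such
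intervals, so these points form a set of Hausdorff dimension at most $1-\chi$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the regime of Assumption~\ref{ass:regime}, the order book decides how the memories of the desks combine. It
averages their rates harmonically, and the logarithms of the rates then obey a conservation law driven by the
common information. For $\alpha<1/2$ this leaves the linear theory intact on large scales. For $\alpha=1/2$ it
makes the activity singular. For $\alpha>1/2$ it gives the log-volatility a non-Gaussian scaling limit with the
Hurst parameter $1-1/(2\alpha)$. A memory kernel measured from the linear response of a market can thus predict
the wrong roughness.

We have not treated a book of fixed speed, an imbalance of order one or the feedback of the sampling noise of
single desks. In these cases our derivation of the conservation law does not apply. We have also not tested the
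limits on data. The harmonic mean offers a direct test, since it predicts that the typical size of the updates
of a desk is inversely proportional to the rate at which the desk acts.

\end{document}
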